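# The Number of Distinct Members of a Separating Committee Is NP-Hard to Approximate within $m^{1-\varepsilon}$ in Dimension Five

Claude

*Autonomous unpublished manuscript*

Let $A$ and $B$ be finite subsets of $\mathbb Q^n$ with $m=|A\cup B|$. The system

$$h(a)>0\quad(a\in A),\qquad h(b)<0\quad(b\in B) \tag{1}$$

in an unknown affine function $h$ is in general inconsistent. An *affine separating committee* is a sequence of $q$ affine functions such that each inequality of (1) holds for more than $q/2$ of them. Members may be repeated. We call $q$ the *size* of the committee and the number of distinct members its *width*. The least possible width is denoted by $W=W(A,B)$.

**Minimum-width committee (MWC) problem.** For disjoint finite sets $A,B\subset\mathbb Q^n$, with coordinates written in binary, find a separating committee of width $W(A,B)$.

The problem can be restated in terms of networks. A *two-layer network of width $k$* is a function

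$$N(z)=c_0+\sum_{j=1}^k c_j\,\varphi(h_j(z))$$

with real $c_j$ and affine $h_j$. It separates the sets if $N>0$ on $A$ and $N\le0$ on $B$. In a *threshold* network, $\varphi$ is the indicator of $(0,\infty)$. In a *ReLU* network, $\varphi(t)=\max(t,0)$.

A committee is a threshold network whose weights are the multiplicities. Conversely, a separating threshold network becomes a committee if we perturb its coefficients, clear denominators, reverse the members with negative weights, and add a constant member. Thus $W$ and the least width of a separating threshold network differ by at most one.

The following bound is classical, and a committee satisfying it can be built in polynomial time.

**Theorem 1** [2]. *Disjoint finite sets $A$ and $B$ have an affine separating committee of size at most $m$.*

Khachai [1] proved that minimizing the size is NP-hard. It remains so in every fixed dimension $n>1$ for sets in general position [3]. In that setting, however, the size can be approximated within $O(\sqrt{m\ln m})$ [4] (see also [5]), and boosting [6] finds a committee of size $O(q^2\ln m)$ whenever one of size $q$ exists.

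One motivation in [1] is to minimize the capacity of the decision rule. For this purpose small width suffices, since committees of width $k$ have VC-dimension $O(nk\log(k+1))$ whatever the multiplicities [7]. In growing dimension, hardness results for networks of constant width were obtained in [8, 9]. In fixed dimension, the closest result known to us is the NP-hardness of exact training of two-layer networks [10]. These results leave open whether a polynomial algorithm in fixed dimension can attain width polynomial in $W$ and $\log m$.

We obtain the following results.

1. For every fixed $n\ge5$ and $\varepsilon>0$, the MWC problem is NP-hard to approximate within $m^{1-\varepsilon}$. By Theorem 1, the exponent is optimal. The same holds for the width of ReLU networks when $n\ge6$.

2. Unless $NP=RP$, two-layer networks of width $k$ in these dimensions cannot be learned efficiently to error $\delta$ by two-layer networks of the same type whose width is polynomial in $k$ and $1/\delta$.

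3. The hard instances have coordinates of polynomial but large bit length, and this is unavoidable. For coordinates of $L$ bits and fixed $n$, a committee of size $O((WL)^{2n}\log m)$ can be found in polynomial time.

We begin with the main theorem.

**Theorem 2.** *Fix $n\ge5$ and $0<\varepsilon<1/2$. It is NP-hard, under deterministic polynomial reductions, to distinguish between*

$$W(A,B)\le m^{\varepsilon}\qquad\text{and}\qquad W(A,B)\ge m^{1-\varepsilon},$$

*even if $A\cup B\subset\mathbb Q^n$ is in general position and the coordinates have $O(m\log m)$ bits.*

The idea is to split the homogeneous coordinates into three blocks and to place points at many relative scales of these blocks. At all but a few scales, the sign of a given affine function is determined by a single block. An arbitrary committee therefore acts as a sum of three step functions of one variable, and these functions change rarely from one scale to the next. Inequalities for such sums can encode sparse solutions of linear equations. To keep $m$ nearly linear in the lower bound, we test only a small part of the equations at each scale.

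The proof rests on three auxiliary statements. The reduction starts from the following problem.

**Minimum distance over the reals (MD).** For an integer matrix $H$, find the least number $d(H)$ of nonzero entries in a nonzero real vector $y$ with $Hy=0$. If there is no such vector, $d(H)=\infty$.

**Theorem 3** (Hair and Sahai [11, Theorem 1.6], for the field $\mathbb R$). *Fix $0<\gamma<1$. Given an integer matrix $H$ with $l$ columns and a positive integer $r$, it is NP-hard, under deterministic polynomial reductions, to distinguish $d(H)\le r$ from $d(H)>l^{1-\gamma}r$.*

This is the only hardness result that we use. Fix a large integer $R$, to be chosen at the end, and put $\gamma=2^{-R-1}$. We may assume that $H$ has a prime number $p$ of columns, at most $p$ rows, and entries of absolute value at most $2^p$. We may also assume that $p$ exceeds any prescribed constant and that the two cases are

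$$\text{(Y)}\quad d(H)\le p^{\gamma},\qquad\qquad\text{(N)}\quad d(H)>p^{1-\gamma}.$$

Indeed, apply Theorem 3 with $\gamma/2$. Instances with $r\ge l^{\gamma/2}$ are decided by computing the rank. In the other instances, replace the kernel by its $t$th tensor power, where $t$ is least such that $l^t$ exceeds the input length and a large constant. This power consists of the arrays whose axis-parallel lines all lie in $\ker H$, and its minimum distance is $d(H)^t$. Finally, append coordinates constrained to be zero, up to a prime $p\le2l^t$, and delete dependent rows.

Below, the exponents in bounds of the form $p^{O(1)}$ are absolute constants. In particular, they do not depend on $R$.

**Lemma 1.** *One can construct in polynomial time an integer $\lambda=p^{O(1)}$ and a system $\Gamma$ of $p^{O(1)}$ equations in variables $x,y_0,\dots,y_{p-1}$ and auxiliary variables. Each equation states that a sum of three variables, not necessarily distinct, is zero. The system has the following properties.*

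(i) *In case* (Y), *it has a rational solution with $x=1$ and at most $p^\gamma$ nonzero $y_i$.*

(ii) *In case* (N), *if $x\ne0$ and every equation holds with error at most $2^{-\lambda}|x|$, then $|y_i|\ge2^{-\lambda}|x|$ for more than $p^{1-\gamma}$ indices $i$.*

**Proof.** All minors of $H$ are bounded in absolute value by $E=p!\,2^{p^2}$. Put $g(y)=\sum_i(E+1)^iy_i$.

Introduce a variable $o$ with the equation $o+o+o=0$. One equation defines a new variable as minus the sum of two earlier ones, so negation and addition are available. Using binary expansions of the coefficients, compute the entries of $Hy$ and the form $g(y)-x$ in $p^{O(1)}$ steps. For each of these outputs $u$, add the equation $u+o+o=0$. This is $\Gamma$.

(i) By Cramer's rule, a sparsest nonzero vector in $\ker H$ can be taken integral with $|y_i|\le E$. Its last nonzero entry then dominates in $g(y)$, so $g(y)\ne0$. Divide $y$ by $g(y)$.

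(ii) Normalize $|x|=1$ and put $\eta=2^{-\lambda}$. The error bound grows by at most a constant factor at each step. Hence $\|Hy\|_\infty$ and $|g(y)-x|$ are at most $2^{p^{O(1)}}\eta$.

Suppose that $I=\{i:|y_i|\ge\eta\}$ has at most $p^{1-\gamma}$ elements. Then the columns of $H$ indexed by $I$ are independent. Move the other columns to the right-hand side and apply Cramer's rule to obtain $\|y\|_\infty\le2^{p^{O(1)}}\eta$. It follows that $1=|x|\le2^{p^{O(1)}}\eta$, with a factor independent of $\lambda$. This is false when $\lambda$ is a sufficiently large fixed power of $p$. ∎

**Systems of table inequalities.** A *table* is a real function on the set of *positions* $\{0,\dots,P-1\}$. A *jump* of a table $f$ is a position $i\ge1$ with $f(i)\ne f(i-1)$. We consider inequalities

$$\sigma_0f_0(i_0)+\sigma_1f_1(i_1)+\sigma_2f_2(i_2)>0,\qquad\sigma_b\in\{-1,1\}, \tag{2}$$

in three unknown tables. Put $T=p^{R+2}$. For each *moment* $\tau\in\{0,\dots,T-1\}$ we construct a system $S_\tau$ of such inequalities.

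First we compose $\Gamma$ with itself along a tree, in the manner of the gap amplification in [12]. The *nodes* are the words over $\mathbb Z_p$ of length at most $R$. The root is the empty word $\varnothing$, and the children of $v$ are the words $vi$.

Each node $v$ has a variable $x_v$ and two *companions* $x_v',x_v''$, with the equations $3x_v'=0$ and $3x_v''=0$. Each inner node $v$ has a copy $\Gamma_v$ of $\Gamma$ with $x=x_v$, $y_i=x_{vi}$, and its own auxiliary variables. We include in $\Gamma_v$ the companion equations of $v$ and of its children.

Put $M=R\lambda+5$. The positions are, in order, $e_0,\dots,e_M$, then a position $x^+$ for every variable $x$, and then a position $x^-$ for every variable $x$. Thus $P\le p^{R+O(1)}$. For each node $v$, we make the positions $(x_v')^+,x_v^+,(x_v'')^+$ consecutive and denote the middle one by $i_v$. The *value* of $v$ is

$$X_v=f_0(i_v)-\tfrac12\bigl(f_0(i_v-1)+f_0(i_v+1)\bigr). \tag{3}$$

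Let $(b,b',b'')$ range over the permutations of $(0,1,2)$. To a variable $x$ we assign the inequalities

$$f_b(x^{\pm})-f_{b'}(x^{\pm})+f_{b''}(e_0)>0, \tag{4}$$

with all four choices of superscripts. To an equation $x+y+z=0$ we assign

$$f_0(x^+)+f_1(y^+)+f_2(z^+)>0,\qquad-f_0(x^-)-f_1(y^-)-f_2(z^-)>0. \tag{5}$$

We also use the doubling chain

$$\begin{gathered}f_b(e_{j+1})-f_{b'}(e_j)-f_{b''}(e_j)>0\quad(0\le j<M),\\ f_0(x_\varnothing^+)-f_1(e_M)-f_2(e_M)>0.\end{gathered} \tag{6}$$

The nodes to be tested at a given moment are selected by pairwise independent sampling [13]. Put $\kappa=\lceil2Rp^\gamma\rceil$ and $\Delta_r=\kappa^{2^{r-1}}$ for $1\le r\le R$. An *address* of length $r\le R$ is a tuple $J=(j_1,\dots,j_r)$ of integers with $0\le j_l<\Delta_l$. There are $\kappa^{2^r-1}$ addresses of length $r$. For large $p$, their total number is at most $\kappa^{2^R}\le p$.

Write the moment in base $p$ as

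$$\tau=\alpha+\beta p+\tau_1p^2+\dots+\tau_Rp^{R+1}.$$

The nodes *tested* at this moment are

$$v_J(\tau)=(\tau_1+\alpha+\beta j_1,\ \dots,\ \tau_r+\alpha+\beta j_r)\in\mathbb Z_p^r,$$

where $J$ ranges over all addresses, including the empty one. The system $S_\tau$ consists of (6), together with (4) and (5) for the variables and equations of $\Gamma_v$ at all tested inner nodes $v$. It has $p^{O(1)}$ inequalities.

**Proposition 1.** (i) *In case* (Y), *there is a rational table $f$ with $p^{O(1)}$ jumps such that $f_0=f_1=f_2=f$ satisfies every $S_\tau$.*

(ii) *In case* (N), *let an arbitrary triple of tables be given at each moment $\tau$, with node values $X_v(\tau)$. Then at least one of the following numbers exceeds $p^{R-2}$:*

(a) *the number of moments $\tau$ whose triple violates $S_\tau$;*

(b) *the number of nodes $v$ for which $X_v(\tau)$ is not identically zero;*

(c) *the number of pairs $(v,\tau)$ with $X_v(\tau)\ne X_v(\tau+1)$.*

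**Proof.** (i) Put $x_\varnothing=3^{M+2}$ and set all companions to zero. Going down the tree, use in $\Gamma_v$ the solution from Lemma 1(i) multiplied by $x_v$. At most $(R+1)p^{\gamma R}\le p$ nodes have $x_v\ne0$, so only $p^{O(1)}$ variables are nonzero.

Define $f(e_j)=3^{j+1}$ and $f(x^\pm)=x\pm1$. This table has $p^{O(1)}$ jumps. The left-hand sides of (4) are at least 1, those of (5) equal 3, and (6) also holds.

(ii) First consider one triple that satisfies $S_\tau$. Put $s=\max_bf_b(e_0)$. By (4), all three numbers $f_b(e_0)$ are positive, and two entries of a variable of a tested system in different tables differ by less than $s$.

Assign to each variable $x$ the number $f_0(x^+)$. By (5), every equation of a tested $\Gamma_v$ holds with error at most $4s$. In particular, its companions are at most $4s/3$ in absolute value. If we replace the numbers assigned to the node variables by the values (3), the equations therefore hold with error at most $8s$.

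Inequalities (6) give $f_b(e_2)>s$ for all $b$, and then $f_b(e_j)>2^{j-2}s$ for $j\ge2$. Hence

$$X_\varnothing>2^{M-1}s-\tfrac43s\ge8s\cdot2^{R\lambda}.$$

For an inner node $v$, put $G_v=\{i\in\mathbb Z_p:|X_{vi}|\ge2^{-\lambda}|X_v|\}$. By Lemma 1(ii), every tested node $v$ of length $r<R$ satisfies

$$|X_v|\ge2^{-r\lambda}X_\varnothing\quad\Longrightarrow\quad|G_v|>p^{1-\gamma}. \tag{7}$$

Now suppose that the numbers (a), (b), and (c) are all at most $p^{R-2}$. For $r<R$, an *$r$-window* is an interval of moments obtained by fixing $\tau_{r+1},\dots,\tau_R$. There are $p^R$ pairs consisting of a node $v$ of length $r$ and an $r$-window. Call such a pair *stable* if the values of $v$ and its children are constant in the window. In that case, $G_v$ is also constant in the window. Each change counted in (c) spoils at most two pairs, so at most $2p^{R-2}$ pairs are unstable.

Choose $\tau$ uniformly at random. For a fixed address $J$ of length $r$, the map

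$$\tau\mapsto\bigl(v_J(\tau),\tau_{r+1},\dots,\tau_R,\alpha,\beta\bigr)$$

is a bijection onto $\mathbb Z_p^{R+2}$. If $r=R$, the leaf $v_J(\tau)$ is uniform, so it is counted in (b) with probability at most $p^{-2}$. If $r<R$, the pair formed by $v_J(\tau)$ and the $r$-window of $\tau$ is uniform and independent of $(\alpha,\beta)$. It is unstable with probability at most $2p^{-2}$.

Condition on a stable pair, with node $v$, for which $|G_v|>p^{1-\gamma}$. The residues $\tau_{r+1}+\alpha+\beta j$, where $0\le j<\Delta_{r+1}$, are uniform and pairwise independent. By Chebyshev's inequality, they all lie outside $G_v$ with probability at most $p^\gamma/\Delta_{r+1}$. Call this event a *miss*. The probability of a miss at some address is at most

$$\sum_{r=0}^{R-1}\kappa^{2^r-1}\,\frac{p^\gamma}{\kappa^{2^r}}=\frac{Rp^\gamma}{\kappa}\le\frac12 .$$

Finally, $S_\tau$ is violated with probability at most $p^{-4}$.

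Since $\frac12+\frac2p+p^{-4}<1$, there is a moment at which $S_\tau$ holds, all tested pairs are stable, no miss occurs, and all tested leaves have value zero. At this moment, start at the root. By (7) and the absence of misses, we can repeatedly pass to a tested child while preserving $|X_v|\ge2^{-r\lambda}X_\varnothing>0$, where $r$ is the length of $v$. We reach a tested leaf with a nonzero value, a contradiction. ∎

The last auxiliary statement separates the scales. Its fourth polynomial will be needed only for ReLU networks. Put

$$U=TP,\qquad K=nU^n,\qquad D=16K^4.$$

**Lemma 2.** *Let $q_0,\dots,q_3$ be real polynomials of degree less than $n$, not all zero. Let $\nu_b$ be the largest absolute value of a coefficient of $q_b$. Put $\mu(\tau)=\max_b\nu_bD^{b\tau}$, and let $b(\tau)$ be the least index attaining the maximum.*

*Then the moments with $b(\tau)=0$ form an initial segment, possibly empty. Moreover, all but at most $5n$ moments $\tau$ are regular in the following sense. For any integers $t_0,\dots,t_3\in[0,U)$ congruent to $\tau$ modulo $T$, the term $D^{b\tau}|q_b(t_b)|$ with $b=b(\tau)$ exceeds the sum of the other three terms by at least $\mu(\tau)/(4K)$.*

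**Proof.** The first assertion holds because $\nu_0$ is constant and the other quantities $\nu_bD^{b\tau}$ do not decrease.

On $[0,U)$ we have $|q_b|\le K\nu_b$. Lagrange interpolation at any $n$ distinct integers of this interval shows that $|q_b|\ge\nu_b/K$ at one of them. So $|q_b|<\nu_b/K$ at no more than $n-1$ such integers. Exclude their residues modulo $T$, which gives at most $4(n-1)$ moments.

For two indices $b>b'$ with $\nu_b\nu_{b'}\ne0$, the ratio $\nu_bD^{b\tau}/(\nu_{b'}D^{b'\tau})$ grows by a factor of at least $D$ at each step. It therefore lies strictly between $1/(4K^2)$ and $4K^2$ at no more than one moment. Exclude these moments, of which there are at most six.

At every remaining moment, the leading term is at least $\mu(\tau)/K$, and each other term is at most $\mu(\tau)/(4K)$. ∎

**Proof of Theorem 2.** For each moment $\tau$ and each inequality (2) in $S_\tau$, put $t_b=Ti_b+\tau$ and define $z\in\mathbb Z^n$ by

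$$\sigma_0\cdot(1,z)=\Bigl(\sigma_0\,(1,t_0,\dots,t_0^{\,n-4}),\ \ \sigma_1D^{\tau}(1,t_1),\ \ \sigma_2D^{2\tau}(1,t_2)\Bigr). \tag{8}$$

Place $z$ in $A$ if $\sigma_0=1$ and in $B$ otherwise. The point $z$ determines the moment and determines the inequality up to an overall sign. No two of inequalities (4)–(6) are opposite, so $A\cap B=\emptyset$.

The $n+1$ coefficients of an affine function $h$ can be read as the coefficients of three polynomials $q_0,q_1,q_2$ of degrees at most $n-4$, $1$, and $1$. With this notation,

$$\sigma_0h(z)=\sum_{b=0}^2\sigma_bD^{b\tau}q_b(t_b). \tag{9}$$

To obtain general position, move the points one at a time, by less than $1/(4nK)$ in each coordinate. Move each point along a translate of the curve $(t,t^2,\dots,t^n)$, avoiding the affine hulls of all sets of at most $n$ earlier points. Each hull meets the curve in at most $n$ points, so it suffices to try polynomially many equally spaced parameters. The whole construction takes polynomial time, and the coordinates have $O(T\log p)=O(m\log m)$ bits.

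*Case* (Y). Write the table of Proposition 1(i) as

$$f(i)=c_0+\sum_jc_j\operatorname{sgn}\bigl(i-j+\tfrac12\bigr),$$

where $j$ ranges over its jumps. At every moment, $i-j+\frac12$ has the same sign as $Ti+\tau-Tj+\frac12$.

For each $b\in\{0,1,2\}$, take the affine function whose only nonzero polynomial is $q_b=1$, with weight $c_0$. For each jump $j$, take also the function whose only nonzero polynomial is $q_b(t)=t-Tj+\frac12$, with weight $c_j$. These functions have absolute value at least $\frac12$ at the points (8). The perturbation changes them by less than $U/(4K)<\frac12$.

By (9), the weighted sum of the numbers $\sigma_0\operatorname{sgn}h(z)$ equals $\sum_b\sigma_bf(i_b)$, which is positive. Reverse the functions with negative weights and clear denominators. The result is a committee of width $p^{O(1)}$.

*Case* (N). Consider a committee with $k$ distinct members $h$ of multiplicities $c_h$. We may assume that no member is identically zero. Apply Lemma 2 to the polynomials $q_{h,0},q_{h,1},q_{h,2}$ of each member, with $q_3=0$, and denote the leading index by $b_h(\tau)$. Define the tables

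$$f_b^\tau(i)=\sum_{h:\ b_h(\tau)=b}c_h\operatorname{sgn}q_{h,b}(Ti+\tau). \tag{10}$$

All coefficients of $h$ are at most $\mu(\tau)$ in absolute value, so the perturbation changes $h(z)$ by less than $\mu(\tau)/(4K)$. At a moment regular for $h$, (9) therefore gives

$$\sigma_0\operatorname{sgn}h(z)=\sigma_b\operatorname{sgn}q_{h,b}(t_b),\qquad b=b_h(\tau).$$

If $\tau$ is regular for all members, the majority condition thus implies that the tables (10) satisfy $S_\tau$. Hence the number (a) in Proposition 1 is at most $5nk$.

The contribution of $h$ to $X_v(\tau)$ vanishes at all moments unless $q_{h,0}$ is nonzero and has a root in $[T(i_v-1),T(i_v+2))$. These intervals are disjoint for distinct nodes. Hence the number (b) is at most $nk$.

If such an interval contains $\rho\ge1$ roots, the contribution changes at most $2\rho+1\le3\rho$ times. Each root accounts for at most two changes, and one more can occur when $b_h(\tau)$ ceases to be zero. Hence the number (c) is at most $3nk$.

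Proposition 1(ii) now gives $5nk>p^{R-2}$, so $k\ge p^{R-3}$ for large $p$.

Thus, for an absolute constant $c$, we have $p^R\le m\le p^{R+c}$, with $W\le p^c$ in case (Y) and $W\ge p^{R-3}$ in case (N). It remains to take $R\ge(c+3)/\varepsilon$. ∎

**Remark 1.** The vectors $\sigma_0(1,z)$ define a system of homogeneous strict inequalities. Theorem 2 therefore also applies to the number of distinct members in the MCLE problem of [1], for every fixed number of unknowns that is at least six.

With one more coordinate, the construction applies to ReLU networks.

**Theorem 4.** *Fix $n\ge6$ and $0<\varepsilon<1/2$. For disjoint finite $A,B\subset\mathbb Q^n$ with coordinates of $O(m\log m)$ bits, it is NP-hard to distinguish the case in which a two-layer ReLU network of width at most $m^\varepsilon$ separates the sets from the case in which every such separating network has width at least $m^{1-\varepsilon}$.*

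**Proof.** Since zero coordinates can be appended, it suffices to work in $\mathbb Q^6$. Take the unperturbed points (8) in $\mathbb Q^5$. Replace each point $z$ of moment $\tau$ by the points $(z,\sigma_0D^{3\tau})\in A$ and $(z,-\sigma_0D^{3\tau})\in B$. Denote the last coordinate by $\xi$.

In case (Y), take the committee constructed above. For sufficiently small $\eta>0$, the identity

$$\sum_hc_h\bigl[2\varphi(h(z)+\eta\xi)-2\varphi(h(z))-\eta\xi\bigr]=\eta\xi\sum_hc_h\operatorname{sgn}h(z)$$

holds at all the points. Since $\xi=\varphi(\xi)-\varphi(-\xi)$, this is a separating network of width $p^{O(1)}$.

In case (N), let $N$ be a separating network of width $k$. For each inequality of $S_\tau$, with $\xi=D^{3\tau}$, we have

$$\sigma_0\,\frac{N(z,\xi)-N(z,-\xi)}{\xi}>0. \tag{11}$$

Write a nonzero unit as $c\,\varphi(h(z)+q_3\xi)$. Apply Lemma 2 to the three polynomials of $h$ and the constant polynomial $q_3$. At a regular moment with $b=b(\tau)\le2$, the two arguments $h(z)\pm q_3\xi$ have the same sign, and the unit contributes

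$$cq_3\bigl(\sigma_0+\sigma_b\operatorname{sgn}q_b(t_b)\bigr)$$

to (11). If $b(\tau)=3$, they have opposite signs, and the contribution is

$$cq_3\sigma_0+\frac{c\operatorname{sgn}q_3}{\xi}\sum_{b=0}^2\sigma_bD^{b\tau}q_b(t_b).$$

Here all $q_b$ have degree at most one. At all but $O(k)$ moments, $S_\tau$ is therefore satisfied by tables of the form (10), with weights $cq_3$, plus affine functions of the position. Affine functions do not affect the second difference (3). The preceding bounds on (b) and (c) did not depend on the weights, so they still hold. Hence $k\ge p^{R-3}$, and we choose $R$ as before. ∎

**Corollary 1.** *Let $P\ne NP$, and fix $n\ge5$, $C>0$, and $\delta>0$. No polynomial algorithm for the MWC problem in $\mathbb Q^n$ always returns a committee of width at most $W^Cm^{1-\delta}$. The analogous statement holds for two-layer ReLU networks when $n\ge6$.*

For the proof, take $\varepsilon<\delta/(C+1)$ in Theorems 2 and 4.

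**Corollary 2.** *Consider two-layer threshold networks on $\mathbb Q^5$ or two-layer ReLU networks on $\mathbb Q^6$, and fix $C>0$. Suppose that a randomized algorithm receives $k$, $\delta$, and independent examples from an arbitrary finitely supported distribution labeled by a network of width at most $k$. Suppose that it runs in time polynomial in $k$, $1/\delta$, and the bit length of the examples. If, with probability at least $2/3$, it returns a two-layer network of the same type with error at most $\delta$ and width at most $(k/\delta)^C$, then $NP=RP$.*

**Proof.** Take an instance from Theorem 2 or 4 with $\varepsilon<1/(3C+2)$. Run the algorithm, within its time bound, on the uniform distribution on $A\cup B$, with $k=\lfloor m^\varepsilon\rfloor$ and $1/\delta=\lceil m^{2\varepsilon}\rceil$. Accept if its output has the promised width and error. In case (Y), this happens with probability at least $2/3$.

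Choose a linear function that is injective on $A\cup B$. Three units depending only on this function suffice to change the value of a network at one point of $A\cup B$ and at no other. An accepted output can thus be repaired to a separating network of width $O(m^{3C\varepsilon}+m^{1-2\varepsilon})=o(m^{1-\varepsilon})$. In case (N), this is impossible for large $m$. ∎

**Remark 2.** A second hidden layer removes the obstacle. For fixed $n$, greedy covering finds $O(W\log m)$ hyperplanes that separate every point of $A$ from every point of $B$ (cf. [14]). Adding one unit for each cell of their arrangement gives, in polynomial time, a separating threshold network with two hidden layers and $O((W\log m)^n)$ units.

We conclude by showing that the reduction needs long coordinates. Let $A$ and $B$ be nonempty and disjoint, and let the numerators and denominators of all coordinates be at most $2^L$ in absolute value, where $L\ge1$.

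**Theorem 5.** *For every fixed $n$, a separating committee of size $O((WL)^{2n}\log m)$ can be found in polynomial time.*

**Proof.** Let $\chi=1$ on $A$ and $\chi=-1$ on $B$. We claim that, for every distribution on $A\cup B$, some affine $h$ that does not vanish on $A\cup B$ satisfies

$$\mathbb E[\chi\operatorname{sgn}h]\ge\theta,\qquad\text{where }\theta=\Omega((WL)^{-n}).$$

Given the claim, boosting by majority [6] produces a committee of size $O(\theta^{-2}\log m)$. The best $h$ at each step is found by enumerating the linear dichotomies of $A\cup B$. By Theorem 1, we may assume $\theta\ge1/m$, so a suitable $\theta$ is found in polynomial time by successive halving.

To prove the claim, take the distinct members $h_j$ of a committee of width $W$, shifted slightly so that none vanishes on $A\cup B$. By the standard bound on solutions of linear inequalities in $n+1$ unknowns, we can replace them, without changing their signs, by functions with $1\le|h_j|\le2^{O(L)}$ on $A\cup B$. Add the $n$ functions $z_i+2^L+1$, so that the gradients span $\mathbb R^n$. Points of $A\cup B$ at which all the signs agree have the same value of $\chi$.

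For $z\in A\cup B$, choose a set $I$ of $n$ indices maximizing $|\det(\nabla h_j/h_j(z))_{j\in I}|$, and define the invertible affine map

$$\Phi_z(y)=\bigl(h_j(y)/h_j(z)-1\bigr)_{j\in I}.$$

By Cramer's rule, every vector $\nabla h_j/h_j(z)$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $\|\Phi_z(y)\|_\infty<1/n$ implies that every $h_j$ has the same sign at $y$ as at $z$.

Let the *type* of $z$ consist of $I$ and, for $j\in I$, the sign of $h_j(z)$ and the integer part of the logarithm of $|h_j(z)|$ to base $1+\frac1{2n}$. There are $O((WL)^n)$ types, and points $y,z$ of the same type satisfy $\|\Phi_z(y)\|_\infty\le\frac1{2n}$.

Fix a smooth function $\psi\ge0$ that equals 1 on $[-\frac1{2n},\frac1{2n}]^n$ and is supported in $(-\frac1n,\frac1n)^n$. For a point $z$ of the most probable type,

$$\bigl|\mathbb E[\chi\cdot(\psi\circ\Phi_z)]\bigr|=\Omega((WL)^{-n}). \tag{12}$$

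The function $\psi$ is a signed mixture of indicators of half-spaces, with finite total mass (cf. [15]). Indeed, Fourier inversion in polar coordinates gives

$$\psi(y)=\int_{S^{n-1}}g_u((u,y))\,du,\qquad\widehat{g_u}(r)=\tfrac12|r|^{n-1}\widehat\psi(ru).$$

The function $r\widehat{g_u}(r)$ and its derivative are bounded in $L^2$, uniformly in $u$, so $g_u'$ is uniformly bounded in $L^1$. Writing $g_u(t)=\int_{-\infty}^tg_u'$ gives the mixture.

The function $\psi\circ\Phi_z$ is a mixture of the same total mass. By (12), the indicator of some half-space has correlation $\Omega((WL)^{-n})$ with $\chi$ in absolute value. On $A\cup B$, this indicator equals $(1+\operatorname{sgn}h)/2$ for a nonvanishing affine $h$. One of the functions $\pm h$ and $\pm1$ therefore proves the claim. ∎

**Remark 3.** For fixed $n\ge5$, width polynomial in $W$ and $L$ is thus attainable in polynomial time. Since $L=O(m\log m)$ in Theorem 2, width $W^CL^{1-\delta}$ is not attainable for any constants $C,\delta>0$ unless $P=NP$. Our arguments do not determine the approximability threshold of the MWC problem in dimensions 2, 3, and 4.

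## REFERENCES

1. M. Yu. Khachai, "Computational Complexity of the Minimum Committee Problem and Related Problems," Dokl. Math. **73**, 138–141 (2006).
2. Vl. D. Mazurov, Kibernetika, No. 3, 140–146 (1971).
3. M. Khachay and M. Poberii, Informatica **20**, 217–234 (2009).
4. Vl. D. Mazurov and M. Yu. Khachai, Trudy Inst. Mat. Mekh. UrO RAN **19** (2), 231–236 (2013).
5. M. Khachay, "Committee Polyhedral Separability: Complexity and Polynomial Approximation," Mach. Learn. **101** (2015).
6. Y. Freund, Inf. Comput. **121**, 256–285 (1995).
7. E. B. Baum and D. Haussler, Neural Comput. **1**, 151–160 (1989).
8. A. Blum and R. L. Rivest, Neural Networks **5**, 117–127 (1992).
9. S. Khot and R. Saket, J. Comput. Syst. Sci. **77**, 129–141 (2011).
10. V. Froese and C. Hertrich, "Training Neural Networks Is NP-Hard in Fixed Dimension," in *Advances in Neural Information Processing Systems 36* (2023).
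11. I. M. Hair and A. Sahai, "Resolving the Hardness of Approximation Factor for the Euclidean Shortest Vector Problem and More," preprint, arXiv:2612.12869 (2026).
12. S. Arora, L. Babai, J. Stern, and Z. Sweedyk, J. Comput. Syst. Sci. **54**, 317–331 (1997).
13. B. Chor and O. Goldreich, J. Complexity **5**, 96–106 (1989).
14. N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri, and H. Tamaki, J. ACM **45**, 863–890 (1998).
15. A. R. Barron, IEEE Trans. Inf. Theory **39**, 930–945 (1993).
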